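# Sharp time regularity of the flux in the control of piezoelectric waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a three-dimensional piezoelectric solid, with connected Lipschitz boundary, driven by the electric flux through that boundary. Antil, Brown and Sayas bound the elastic displacement using one time derivative of the flux. We determine how much of that derivative is needed for a bound in $L^2(0,T;\mathbf H^1)$. For continuous coefficients, all of it can be needed. If the piezoelectric and dielectric tensors are $C^{0,\theta}$, and the density and elastic tensor are $C^{0,\eta}$, then $\max\{1-\theta,1/2\}$ derivatives suffice. If the solid is fully clamped, any number larger than $\max\{1-\theta,(1-\eta)/2\}$ suffices. On polyhedra, examples show that the first exponent cannot be lowered when part of the boundary is free, nor the second when all of it is clamped. For homogeneous materials with nondegenerate coupling, finite elements on suitable quasi-uniform meshes need half a derivative even in the clamped case.

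**Keywords:** piezoelectricity, hyperbolic-elliptic system, boundary control, hidden regularity, lower bounds, finite elements.

## 1 Introduction

This paper asks how smooth in time the surface charge on a piezoelectric solid must be for the resulting motion to have finite energy. The question comes from Antil, Brown and Sayas [1], who steer the elastic displacement $\mathbf u$ with the electric flux $z$ by minimizing
$$
\frac12\int_0^T\|\mathbf u(t)-\mathbf u_d(t)\|_\rho^2\,\mathrm dt+\frac\alpha2\int_0^T\|\dot z(t)\|_\Gamma^2\,\mathrm dt .
$$
The derivative $\dot z$ is penalized because it appears in their stability bounds for the state equation and its semidiscretization [1, Theorems 3.1 and 3.5]. This choice has a price. It excludes switching controls, and it turns the projection onto the admissible set into a quadratic program that couples all the time steps.

We show that the order of these bounds cannot be lowered under the hypotheses of [1], and we find the optimal order for Hölder continuous materials. Let the piezoelectric and dielectric tensors have Hölder exponent $\theta$, and the density and elastic tensor exponent $\eta$. On a Lipschitz polyhedron in $\mathbb R^3$ with connected boundary, the worst-case number of time derivatives is as follows.

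| Problem | Critical order |
|---|---|
| Part of the boundary is traction free | $\max\{1-\theta,\ 1/2\}$ |
| The whole boundary is clamped | $\max\{1-\theta,\ (1-\eta)/2\}$ |
| Finite elements, worst quasi-uniform mesh family, either case | $\max\{1-\theta,\ 1/2\}$ |

In the first and third rows the estimate holds at the critical order. In the second we prove it for every larger order, and we do not decide the endpoint when it is below $1/2$.

The term $1-\theta$ comes from the elliptic part of the system. For a wave equation with Neumann data, half a derivative suffices however rough the coefficients are. Here the flux acts instantly on the whole body, and an arbitrarily weak inclusion far from the boundary can force the full derivative. At the other extreme, a clamped solid with Lipschitz coefficients needs only an arbitrarily small fraction of a derivative, although the control is a Neumann datum.

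Well-posedness of transient piezoelectricity has been studied in [2, 3, 4], among others, and exact controllability with combined mechanical and electric controls in [5]. We know of no earlier sharp result on the time regularity of the flux. For the scalar wave equation, the corresponding theory consists of hidden regularity for the Dirichlet problem [6] and the fractional exponents for the Neumann problem [7, 8].

We borrow several ideas. Frequency criteria for admissibility, and their use for finite elements, are found in Ervedoza [9]. Our substitute for a Rellich identity adapts the translation method of Savaré [10]. Concentrating waves with a Hölder density is an idea of Castro and Zuazua [11] (see also [12]), who used it to disprove observability. Piezoelectric surface waves are classical [13], and the resonance between a slowly varying field and a periodically poled crystal is known in physics [14].

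Section 2 sets up the problem and states the theorems. Section 3 gives a frequency criterion and the upper bounds, with the longest proof postponed to Appendix A. The examples are built in Section 4, and Section 5 treats finite elements.

## 2 The state equation and a scale of estimates

Throughout, $\Omega\subset\mathbb R^3$ is a bounded Lipschitz domain with connected boundary $\Gamma$ and outer normal $\boldsymbol\nu$. The boundary is split into disjoint relatively open parts $\Gamma_D$ (clamped) and $\Gamma_N$ (free). We write $\Omega_r:=\{x\in\Omega:\operatorname{dist}(x,\Gamma)<r\}$. The $L^2$ norm and inner product on a set $D$ are $\|\cdot\|_D$ and $(\cdot,\cdot)_D$, and $\gamma$ is the trace operator.

A *material* consists of bounded measurable coefficients $\rho,\mathcal C,\mathcal E,\boldsymbol\kappa$. The density $\rho$, the symmetric matrix $\boldsymbol\kappa$ and the symmetric operator $\mathcal C$ on $\mathbb R^{3\times3}_{\rm sym}$ are uniformly positive. The piezoelectric tensor $\mathcal E$ maps $\mathbb R^3$ to $\mathbb R^{3\times3}_{\rm sym}$. For $\theta,\eta\in[0,1]$, the material is *of class* $(\theta,\eta)$ if
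$$
\mathcal E,\boldsymbol\kappa\in C^{0,\theta}(\overline\Omega),\qquad \rho,\mathcal C\in C^{0,\eta}(\overline\Omega),
$$
where $C^{0,0}$ means $L^\infty$.

### 2.1 The state equation

With $\boldsymbol\varepsilon$ denoting the symmetric gradient, set
$$
\sigma(\mathbf u,\psi):=\mathcal C\boldsymbol\varepsilon(\mathbf u)+\mathcal E\nabla\psi,\qquad
\mathbf d(\mathbf u,\psi):=\mathcal E^\top\boldsymbol\varepsilon(\mathbf u)-\boldsymbol\kappa\nabla\psi,
$$
$$
a((\mathbf u,\psi),(\mathbf v,\varphi)):=(\sigma(\mathbf u,\psi),\boldsymbol\varepsilon(\mathbf v))_\Omega-(\mathbf d(\mathbf u,\psi),\nabla\varphi)_\Omega .
$$
Let $\mathbf V$ be the space of fields in $H^1(\Omega)^3$ vanishing on $\Gamma_D$, let $L^2_0(\Gamma)$ be the space of functions with zero mean, and let $\mathcal Z:=\{z\in H^1(0,T;L^2_0(\Gamma)):z(0)=0\}$. The state equation is
$$
\langle\ddot{\mathbf u},\mathbf v\rangle_\rho+a((\mathbf u,\psi),(\mathbf v,\varphi))=-\langle z,\gamma\varphi\rangle_\Gamma
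\qquad\forall(\mathbf v,\varphi)\in\mathbf V\times H^1(\Omega), \tag{2.1}
$$
with $\mathbf u(0)=\dot{\mathbf u}(0)=\mathbf 0$. The first bracket extends $(\cdot,\cdot)_\rho:=(\rho\,\cdot,\cdot)_\Omega$. For $z\in\mathcal Z$ there is a unique solution, up to a constant in $\psi$ at each time [1, Theorem 3.1]. We write $Sz:=\mathbf u$.

### 2.2 The critical order

For $0\le s\le1$, let $|\!|\!|z|\!|\!|_s$ be the least $H^s(\mathbb R;L^2_0(\Gamma))$ norm of an extension of $z$ that vanishes for $t<0$. We study the estimate
$$
|\!|\!|Sz|\!|\!|_{\mathcal U}:=\Big(\int_0^T\|Sz(t)\|_{1,\Omega}^2\,\mathrm dt\Big)^{1/2}\le C\,|\!|\!|z|\!|\!|_s\qquad\forall z\in\mathcal Z. \tag{$P_s$}
$$
The boundedness of $S$ proved in [1] is $(P_1)$.

**Theorem 2.1.** *Let the material be of class $(\theta,\eta)$.*

*(a) $(P_s)$ holds for $s=\max\{1-\theta,1/2\}$.*

*(b) If $\Gamma_D=\Gamma$, then $(P_s)$ holds for every $s>\max\{1-\theta,(1-\eta)/2\}$.*

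**Theorem 2.2.** *Let $\theta,\eta\in[0,1)$.*

*(a) For any $\Omega$ and any splitting of $\Gamma$, there is a material for which $(P_s)$ fails for all $s<1-\theta$. It has constant $\rho,\mathcal C,\boldsymbol\kappa$. The tensor $\mathcal E$ is continuous, arbitrarily small in $C^{0,\theta}$, and supported in any prescribed ball in $\Omega$.*

*(b) If $\Gamma_N$ contains a flat open piece, there is a homogeneous material for which $(P_s)$ fails for all $s<1/2$.*

*(c) If $\Gamma_D$ contains a flat open piece, there is a material with constant $\mathcal C,\mathcal E,\boldsymbol\kappa$ and $\rho\in C^{0,\eta}$ for which $(P_s)$ fails for all $s<(1-\eta)/2$.*

**Remark.** The box constraints $z_a\le z\le z_b$ of [1] do not change these orders when $z_a<0<z_b$. Indeed, $(P_s)$ is homogeneous, and bounded functions are dense in $\mathcal Z$.

### 2.3 Semidiscretization in space

Let $\Omega$ be a polyhedron with a conforming tetrahedral mesh. Let $W_h$ be the space of continuous piecewise polynomials of a fixed degree $k\ge1$, and $\mathbf V_h:=W_h^3\cap\mathbf V$. The Galerkin approximation of (2.1) in $\mathbf V_h\times W_h$ defines $S_hz:=\mathbf u_h$. Quasi-uniform families of meshes are understood to be shape regular.

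We call a homogeneous material *nondegenerate* if there is no vector $\mathbf c$ such that $(\mathcal E\xi)\xi=(\boldsymbol\kappa\xi\cdot\xi)\,\mathbf c$ for all $\xi\in\mathbb R^3$. A clamped solid that fails this condition cannot be moved by the flux at all, as (3.1) below shows.

**Theorem 2.3.** *Let $\Omega$ be a polyhedron, with any splitting of $\Gamma$.*

*(a) For a material of class $(\theta,\eta)$ and any quasi-uniform family of meshes, $S_h$ satisfies $(P_s)$ uniformly in $h$ for $s=\max\{1-\theta,1/2\}$.*

*(b) For every nondegenerate homogeneous material and every degree $k$, there is a quasi-uniform family on which $S_h$ does not satisfy $(P_s)$ uniformly in $h$ for any $s<1/2$.*

A uniform bound for $S_h$ passes to $S$ whenever the method converges [1, Theorem 4.3], so the examples of Theorem 2.2 also apply to convergent schemes. This completes the table in the Introduction.

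## 3 A frequency criterion and upper bounds

From now on $\lesssim$ hides constants independent of the frequency $\lambda\ge1$, the mesh size and the functions being estimated. We allow complex-valued functions, since all estimates pass to real and imaginary parts.

### 3.1 Elimination of the potential

For $\mathbf w\in\mathbf V$ and $y\in L_0^2(\Gamma)$, define $\Psi\mathbf w,\,p_y\in H^1(\Omega)$, both with zero mean on $\Gamma$, by
$$
(\boldsymbol\kappa\nabla\Psi\mathbf w,\nabla\varphi)_\Omega=(\mathcal E^\top\boldsymbol\varepsilon(\mathbf w),\nabla\varphi)_\Omega,\qquad
(\boldsymbol\kappa\nabla p_y,\nabla\varphi)_\Omega=\langle y,\gamma\varphi\rangle_\Gamma\qquad\forall\varphi\in H^1(\Omega).
$$
The boundary voltage $B\mathbf w:=\gamma\Psi\mathbf w$ satisfies
$$
\langle y,B\mathbf w\rangle_\Gamma=(\boldsymbol\kappa\nabla p_y,\nabla\Psi\mathbf w)_\Omega=(\mathcal E\nabla p_y,\boldsymbol\varepsilon(\mathbf w))_\Omega. \tag{3.1}
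$$
In (2.1) we have $\nabla\psi=\nabla\Psi\mathbf u-\nabla p_z$. The state equation therefore becomes $\langle\ddot{\mathbf u},\mathbf v\rangle_\rho+b(\mathbf u,\mathbf v)=\langle z,B\mathbf v\rangle_\Gamma$, where
$$
b(\mathbf w,\mathbf v):=(\sigma(\mathbf w,\Psi\mathbf w),\boldsymbol\varepsilon(\mathbf v))_\Omega
=(\mathcal C\boldsymbol\varepsilon(\mathbf w),\boldsymbol\varepsilon(\mathbf v))_\Omega+(\boldsymbol\kappa\nabla\Psi\mathbf w,\nabla\Psi\mathbf v)_\Omega .
$$
This form is symmetric, and $b(\mathbf w,\mathbf w)+\|\mathbf w\|_\rho^2\approx\|\mathbf w\|_{1,\Omega}^2$ by Korn's inequality. Let $\boldsymbol\phi_n$ be a $\rho$-orthonormal basis of eigenfunctions, with eigenvalues $\omega_n^2$ and $\omega_n\ge0$. Define
$$
\|\mathbf w\|_{(\lambda)}:=\|\nabla\mathbf w\|_\Omega+\lambda\|\mathbf w\|_\Omega,\qquad
N_\lambda(\mathbf w):=\|\mathbf w\|_\Omega+\sup_{\mathbf 0\ne\mathbf v\in\mathbf V}\frac{|b(\mathbf w,\mathbf v)-\lambda^2(\mathbf w,\mathbf v)_\rho|}{\|\mathbf v\|_{(\lambda)}} .
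$$
For $\mathbf w=\sum w_n\boldsymbol\phi_n$ we have $\|\mathbf w\|_{(\lambda)}^2\approx\sum(\omega_n+\lambda)^2|w_n|^2$, and hence
$$
N_\lambda(\mathbf w)^2\approx\sum_n\big(1+(\omega_n-\lambda)^2\big)|w_n|^2,\qquad \|\mathbf w\|_{(\lambda)}\lesssim\lambda N_\lambda(\mathbf w). \tag{3.2}
$$
We also fix a smooth $g\ge0$, with integral one and compact support in $(0,\min\{1,T/2\})$.

**Proposition 3.1.** *For $0\le s\le1$, each of the following is equivalent to $(P_s)$:*
$$
\sum_{|\omega_n-\lambda|\le1}|\langle y,B\boldsymbol\phi_n\rangle_\Gamma|^2\lesssim\lambda^{2s}\|y\|_\Gamma^2\qquad\forall y\in L_0^2(\Gamma),\ \lambda\ge1, \tag{3.3}
$$
$$
\|B\mathbf w\|_\Gamma\lesssim\lambda^sN_\lambda(\mathbf w)\qquad\forall\mathbf w\in\mathbf V,\ \lambda\ge1. \tag{3.4}
$$
*Moreover, fix $y\in L^2_0(\Gamma)$ and a nondecreasing function $M\ge1$. If $|\!|\!|S(ge^{i\lambda t}y)|\!|\!|_{\mathcal U}\lesssim M(\lambda)$ for all $\lambda\geq 1$, then $|\langle y,B\mathbf w\rangle_\Gamma|\lesssim M(2\lambda)N_\lambda(\mathbf w)$.*

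*Proof.* Let $\|y\|_\Gamma=1$ and $\beta_n:=\langle y,B\boldsymbol\phi_n\rangle_\Gamma$. Since $B$ is bounded on $\mathbf V$,
$$
\sum_n\frac{|\beta_n|^2}{1+\omega_n^2}\lesssim1. \tag{3.5}
$$
By (3.2) and duality, (3.4) is equivalent to
$$
\sum_n\frac{|\beta_n|^2}{1+(\omega_n-\lambda)^2}\lesssim\lambda^{2s}, \tag{3.6}
$$
uniformly in $y$. This clearly implies (3.3). Conversely, (3.6) follows by using (3.5) for $\omega_n>2\lambda$, and (3.3) at the integers in $[1,2\lambda]$ for the other terms.

Assume (3.6), and take an extension of $z$ that vanishes for $t<0$. Let $\widehat z$ and $\widehat{\mathbf u}=\sum\widehat u_n\boldsymbol\phi_n$ be the Fourier transforms of $e^{-t}z$ and $e^{-t}\mathbf u$. Then
$$
|\widehat u_n(\tau)|^2=\frac{|\langle\widehat z(\tau),B\boldsymbol\phi_n\rangle_\Gamma|^2}{\big(1+(\omega_n-|\tau|)^2\big)\big(1+(\omega_n+|\tau|)^2\big)} .
$$
Thus $\|\widehat{\mathbf u}(\tau)\|_{1,\Omega}\lesssim(1+|\tau|)^s\|\widehat z(\tau)\|_\Gamma$, and Plancherel's theorem gives $(P_s)$.

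Now take $z=ge^{i\lambda t}y$, so that $|\!|\!|z|\!|\!|_s\lesssim\lambda^s$. With $\widehat g(\xi):=\int g(t)e^{-i\xi t}\,\mathrm dt$, Duhamel's formula gives
$$
2i\omega_nu_n(t)=\beta_n\big(e^{i\omega_nt}\,\widehat g(\omega_n-\lambda)-e^{-i\omega_nt}\,\widehat g(-\omega_n-\lambda)\big),\qquad t\ge T/2 .
$$
We have $|\widehat g|\ge\cos1$ on $[-1,1]$, and $\widehat g$ vanishes at infinity. For large $\lambda$, the sum in (3.3) is therefore $\lesssim|\!|\!|Sz|\!|\!|^2_{\mathcal U}$. For bounded $\lambda$ we use (3.5). So $(P_s)$ implies (3.3). The same steps, with $y$ fixed and $M(\lambda)$ in place of $\lambda^s$, prove the last statement. ∎

### 3.2 Upper bounds

We use the following theorem of Kenig and Shen [15, Theorem 1.3]. Consider a bounded Lipschitz domain with connected boundary in dimension at least three, and a real, symmetric, elliptic, periodic and Hölder continuous coefficient. Then the nontangential maximal function of the gradient of the Neumann solution is bounded in $L^2(\Gamma)$ by $C\|y\|_\Gamma$, where $y\in L_0^2(\Gamma)$ is the datum. Periodicity is no restriction here, because $\boldsymbol\kappa$ can be extended with a large period.

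Put $\vartheta:=\min\{\theta,1/2\}$.

**Lemma 3.2.** *Let $\theta>0$ and $\|y\|_\Gamma=1$, and let $\mathbf q$ be $\nabla p_y$ extended by zero. For $|x_0|\le r\le1$,*
$$
\|\mathbf q\|_{\Omega_r}\lesssim r^{1/2},\qquad\|\mathbf q(\cdot+x_0)-\mathbf q\|_{\mathbb R^3}\lesssim r^\vartheta .
$$

*Proof.* The first bound follows from the maximal function estimate by integrating along vertical segments in each boundary chart.

For the second, let $\chi$ be a cutoff supported in $\Omega\setminus\Omega_{2r}$, equal to one on $\Omega\setminus\Omega_{3r}$, with $|\nabla\chi|\le1/r$. Near its support, $v:=p_y(\cdot+x_0)-p_y$ solves
$$
\nabla\cdot(\boldsymbol\kappa\nabla v)=\nabla\cdot\big((\boldsymbol\kappa-\boldsymbol\kappa(\cdot+x_0))\,\mathbf q(\cdot+x_0)\big).
$$
Testing with $\chi^2v$ gives
$$
\|\chi\nabla v\|_\Omega\lesssim r^\theta+\|v\nabla\chi\|_\Omega\lesssim r^\theta+\|\mathbf q\|_{\Omega_{4r}}.
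$$
The complement of $\Omega\setminus\Omega_{3r}$ contributes at most $2\|\mathbf q\|_{\Omega_{4r}}$. ∎

**Proposition 3.3.** *For a material of class $(\theta,\eta)$ and all $\mathbf w\in\mathbf V$, we have $\|B\mathbf w\|_\Gamma\lesssim\lambda^{-\vartheta}\|\mathbf w\|_{(\lambda)}$.*

*Proof.* The case $\theta=0$ is the boundedness of $B$. Otherwise, $\mathrm G:=\mathcal E\mathbf q$ satisfies the translation bound of Lemma 3.2. Its mollification $\mathrm G'$ at scale $1/\lambda$ therefore has $\|\mathrm G-\mathrm G'\|_{\mathbb R^3}\lesssim\lambda^{-\vartheta}$ and $\|\nabla\mathrm G'\|_{\mathbb R^3}\lesssim\lambda^{1-\vartheta}$. Extend $\mathbf w$ to $\mathbb R^3$ by an operator that is bounded in both $L^2$ and $H^1$. By (3.1),
$$
|\langle y,B\mathbf w\rangle_\Gamma|=|(\mathrm G-\mathrm G',\boldsymbol\varepsilon(\mathbf w))_{\mathbb R^3}-(\operatorname{div}\mathrm G',\mathbf w)_{\mathbb R^3}|\lesssim\lambda^{-\vartheta}\|\mathbf w\|_{(\lambda)} .\qquad∎
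$$

Together with (3.2), this gives (3.4) with $s=1-\vartheta$ and proves Theorem 2.1(a). It also proves part (b) when $\theta\le1/2$ or $\eta=0$. The remaining cases follow from the next result, proved in Appendix A.

**Proposition 3.4.** *If $\Gamma_D=\Gamma$, $\theta>1/2$ and $\eta>0$, then (3.4) holds for every $s>\max\{1-\theta,(1-\eta)/2\}$.*

## 4 Lower bounds

By Proposition 3.1, we need approximate eigenfunctions that produce a large boundary voltage.

### 4.1 An interior grating

We let the piezoelectric tensor rotate in step with a circularly polarized shear wave. Their product does not oscillate, so it creates a field that reaches the boundary. That field also acts back on the wave and detunes it. We compensate by bending the grating according to an eikonal equation.

**Proposition 4.1.** *Let $\theta\in[0,1)$, and let $M\ge1$ be nondecreasing with $M(\lambda)=o(\lambda^{1-\theta})$. Take $\rho=1$, $\boldsymbol\kappa=\mathrm I$ and $\mathcal C\mathrm A=2\mathrm A$. There is a tensor $\mathcal E$ as in Theorem 2.2(a) such that*
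$$
\sup_{\lambda\ge1}\ M(\lambda)^{-1}\,|\!|\!|S(ge^{i\lambda t}\nu_3)|\!|\!|_{\mathcal U}=\infty .
$$

Choosing $M(\lambda)=\lambda^{1-\theta}/\log\lambda$ for large $\lambda$ gives Theorem 2.2(a). For $\theta=0$, the proposition shows that not even a logarithmic factor can be saved in $(P_1)$, even when the flux has the fixed spatial profile $\nu_3$.

*Proof.* Inside the prescribed ball choose balls $D_j\Subset\Omega$ with disjoint closures, and real functions $0\ne\chi_j\in C_c^\infty(D_j)$. We build $\mathcal E=\sum_{j\geq 1}\mathcal E_j$ and increasing frequencies $\lambda_j$ inductively, with
$$
\mathcal E_j\in C_c^\infty(D_j),\qquad\|\mathcal E_j\|_{C^{0,\theta}}\le2^{-j}/\lambda_{j-1}. \tag{4.1}
$$
Here $\lambda_0\ge1$ is as large as we wish. The sum is then continuous and small in $C^{0,\theta}$. In step $j$ we write $\chi=\chi_j$ and $\lambda=\lambda_j$. Constants may depend on $j$ and on earlier choices, but not on $\lambda$ or on later choices.

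*The grating.* Let $\pi\in H^1(\Omega)$ solve $(\nabla\pi,\nabla\varphi)_\Omega=(\chi^2,\partial_3\varphi)_\Omega$ for all $\varphi\in H^1(\Omega)$. It is smooth in $\Omega$. For small $\epsilon>0$, the equation
$$
|\nabla\Phi|^2+\epsilon^2\partial_3\pi=1\quad\text{on }\overline{D_j} \tag{4.2}
$$
has a smooth solution that tends to $x_3$ in every $C^m(\overline{D_j})$ as $\epsilon\to0$. To obtain it, cut $\partial_3\pi$ off outside a neighborhood of $\overline{D_j}$, prescribe $\Phi=x_3$ below the support, and use the method of characteristics. On bounded sets the characteristics converge smoothly to vertical lines, so they do not cross.

Let $\mathbf t_1,\mathbf t_2$ be the orthonormal fields perpendicular to $\nabla\Phi$ that the Gram–Schmidt process produces from $\mathbf e_1,\mathbf e_2$. Set
$$
\mathbf n:=\mathbf t_1\cos\lambda\Phi+\mathbf t_2\sin\lambda\Phi,\qquad\Sigma:=\mathbf n\otimes\nabla\Phi+\nabla\Phi\otimes\mathbf n,
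$$
$$
\mathbf w:=\chi\,(\mathbf t_1\sin\lambda\Phi-\mathbf t_2\cos\lambda\Phi),\qquad\mathcal E_j\xi:=\epsilon\,\chi\,|\nabla\Phi|^{-2}\,\xi_3\,\Sigma .
$$
Since $\|\mathcal E_j\|_{C^{0,\theta}}\lesssim\epsilon\lambda^\theta$, we obtain (4.1) by taking $\epsilon=c_j\lambda^{-\theta}$, with $c_j>0$ small and independent of $\lambda$.

*The voltage.* We have $2\boldsymbol\varepsilon(\mathbf w)=\lambda\chi\Sigma+O(1)$ and $\Sigma:\Sigma=2|\nabla\Phi|^2$. As $\mathbf w$ is supported in $D_j$,
$$
\mathcal E^\top\boldsymbol\varepsilon(\mathbf w)=\epsilon\lambda\chi^2\mathbf e_3+O(\epsilon),\qquad\nabla\Psi\mathbf w=\epsilon\lambda\nabla\pi+O_{L^2}(\epsilon).
$$
For $y=\nu_3$ we have $\nabla p_y=\mathbf e_3$, so (3.1) gives
$$
\langle\nu_3,B\mathbf w\rangle_\Gamma=c_j\lambda^{1-\theta}\|\chi\|_\Omega^2+O(1). \tag{4.3}
$$

*The residual.* By (4.2),
$$
\sigma(\mathbf w,\Psi\mathbf w)=\lambda\chi|\nabla\Phi|^{-2}\Sigma+\epsilon\lambda\sum_{i\ne j}\mathcal E_i\nabla\pi+O_{L^2}(1).
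$$
The first term has compact support and divergence $-\lambda^2\mathbf w+O(\lambda)$. The terms with $i<j$ have compact support and divergence $O(\lambda)$. By (4.1), the terms with $i>j$ add up to $O_{L^2}(1)$. Therefore
$$
|b(\mathbf w,\mathbf v)-\lambda^2(\mathbf w,\mathbf v)_\Omega|\lesssim\|\mathbf v\|_{(\lambda)}\qquad\forall\mathbf v\in\mathbf V,
$$
and $N_\lambda(\mathbf w)\lesssim1$.

By (4.3), we can now choose $\lambda_j>\lambda_{j-1}$ so large that $|\langle\nu_3,B\mathbf w\rangle_\Gamma|\ge jM(2\lambda_j)N_{\lambda_j}(\mathbf w)$, whatever the later choices are. The last statement of Proposition 3.1 finishes the proof. ∎

### 4.2 Waves guided by the boundary

Suppose that $\Omega$ coincides with $\{x_2>0\}$ in a ball around the origin, and that the part of $\Gamma$ in this ball is entirely free or entirely clamped. Let $\chi$ be a real smooth function with compact support in the ball. Let $\mathcal C,\mathcal E,\boldsymbol\kappa$ be constant.

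A *guided wave*, with frequency $\omega>0$ and density $R(x_2)$, is a smooth pair $(\mathbf u,\psi)=e^{ix_1}(\mathbf W,\Xi)(x_2)$ such that $\mathbf W,\Xi\in H^1(0,\infty)$ and
$$
\operatorname{div}\sigma+\omega^2R\,\mathbf u=\mathbf 0,\qquad\nabla\cdot\mathbf d=0\qquad\text{for }x_2>0 .
$$
On $x_2=0$ we require $d_2=0$, together with $\sigma\mathbf e_2=\mathbf 0$ in the free case and $\mathbf u=\mathbf 0$ in the clamped case.

**Lemma 4.2.** *Given a guided wave and $\lambda\ge\max\{1,1/\omega\}$, assume that $\rho=R(\lambda x_2)$ on the support of $\chi$. Put*
$$
\mathbf w:=\chi\,\mathbf u(\lambda\,\cdot),\qquad\ell:=\lambda^{-1/2}\|(\mathbf W,\Xi)\|_{H^1(0,\infty)}.
$$
*Then $N_{\omega\lambda}(\mathbf w)\le C\ell$ and $\|B\mathbf w\|_\Gamma\ge|\Xi(0)|\,\|\chi\|_\Gamma-C\ell$, where $C$ is independent of $\lambda$, $\rho$, $\mathbf W$ and $\Xi$.*

*Proof.* Let $(\mathbf u_\lambda,\psi_\lambda):=(\mathbf u,\psi)(\lambda\,\cdot)$, with stress $\sigma_\lambda$ and electric displacement $\mathbf d_\lambda$. On the support of $\chi$, the first two fields have $L^2$ norm $O(\ell)$, and the last two have norm $O(\lambda\ell)$. The product rule and the equations give
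$$
a((\mathbf w,\chi\psi_\lambda),(\mathbf v,\varphi))-\omega^2\lambda^2(\mathbf w,\mathbf v)_\rho
=-(\sigma_\lambda\nabla\chi,\mathbf v)_\Omega+(\mathbf d_\lambda\cdot\nabla\chi,\varphi)_\Omega+O\big(\ell\|\nabla\mathbf v\|_\Omega+\ell\|\nabla\varphi\|_\Omega\big).
$$
Since $\mathbf d_\lambda=(i\lambda)^{-1}\partial_1\mathbf d_\lambda$, a tangential integration by parts shows that the right-hand side is $O(\ell\|\mathbf v\|_{(\lambda)}+\ell\|\varphi\|_{1,\Omega})$.

Taking $\mathbf v=\mathbf 0$ gives $\|\nabla(\Psi\mathbf w-\chi\psi_\lambda)\|_\Omega\lesssim\ell$. Taking $\varphi=0$ then gives the first bound. The second follows from the trace and Poincaré inequalities, because the mean of $\chi\psi_\lambda$ on $\Gamma$ is $O(|\Xi(0)|/\lambda)=O(\ell)$. ∎

*Proof of Theorem 2.2(b).* We choose the tensors so that a classical Rayleigh wave carries a potential but no electric displacement. Let $\mu>0$ solve $\mu^4+\mu^2=1$. Take $\rho=1$, $\boldsymbol\kappa=\mathrm I$ and
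$$
\mathcal E^\top\mathrm A:=(\mu^4A_{11}+A_{22},\,-\mu^6A_{12},\,0),\qquad\mathcal C\mathrm A:=2\mathrm A-\mathcal E\mathcal E^\top\mathrm A .
$$
The tensor $\mathcal C$ is positive because $|\mathcal E^\top\mathrm A|^2\le(1+\mu^8)|\mathrm A|^2$. With $E_1:=e^{-\mu x_2}$ and $E_3:=e^{-\mu^3x_2}$, let
$$
\mathbf W:=\big(i(E_1-\mu^2E_3),\ \mu^{-1}E_3-\mu E_1,\ 0\big),\qquad\Xi:=i(\mu^4E_3-\mu^6E_1).
$$
Up to the factor $e^{ix_1}$, the nonzero strains are
$$
\varepsilon_{11}=\mu^2E_3-E_1,\qquad\varepsilon_{22}=\mu^2(E_1-E_3),\qquad\varepsilon_{12}=\varepsilon_{21}=-i\mu(E_1-E_3).
$$
Substitution gives $\mathcal E^\top\boldsymbol\varepsilon(\mathbf u)=\nabla\psi$. Hence $\mathbf d=\mathbf 0$ and $\sigma=2\boldsymbol\varepsilon(\mathbf u)$. The same formulas give $\operatorname{div}\sigma=-2\mu^4\mathbf u$, and $\sigma\mathbf e_2=\mathbf 0$ on $x_2=0$.

This is a guided wave with $\Xi(0)=i\mu^8\ne0$. If $\chi$ does not vanish identically on $\Gamma$, Lemma 4.2 yields $\|B\mathbf w\|_\Gamma\gtrsim\lambda^{1/2}N_{\omega\lambda}(\mathbf w)$ for large $\lambda$. So (3.4) fails for $s<1/2$. ∎

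*Proof of Theorem 2.2(c).* Here a weak periodic modulation of the density traps a shear wave. Take $\boldsymbol\kappa=\mathrm I$, $\mathcal C\mathrm A=2\mathrm A$ and the cubic tensor $\mathcal E^\top\mathrm A=2(A_{23},A_{13},A_{12})$. For a function $f(x_2)$, the choice $\mathbf W=(f''-f)\mathbf e_3$, $\Xi=2if'$ gives
$$
\mathbf d=e^{ix_1}\big(f'''+f',\,-i(f''+f),\,0\big),\qquad\operatorname{div}\sigma=e^{ix_1}(f''''-6f''+f)\,\mathbf e_3 .
$$
In particular $\nabla\cdot\mathbf d=0$. Let $\beta\ge0$ be smooth, $\pi$-periodic, not identically zero, and zero near $\pi\mathbb Z$. For small $\epsilon>0$, put
$$
f(x):=\exp\Big(-\epsilon\int_0^x\beta\Big)\sin x,\qquad R_\epsilon:=\frac{f''''-6f''+f}{4(f-f'')} .
$$
After the exponential is canceled, the numerator and denominator both equal $8\sin x$ plus a periodic error. These errors are $O(\epsilon)$ in $C^1$ and supported in $\operatorname{supp}\beta$, where $|\sin x|$ is bounded below. Thus $R_\epsilon$ is smooth and $\|R_\epsilon-1\|_{C^1}\lesssim\epsilon$. We have a clamped guided wave with $\omega=2$, $\Xi(0)=2i$ and $\ell\lesssim(\epsilon\lambda)^{-1/2}$.

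Choose smooth cutoffs $\widetilde\chi_j$ with disjoint supports in the ball. Choose $\chi_j$, not identically zero on $\Gamma$, such that $\widetilde\chi_j=1$ on $\operatorname{supp}\chi_j$. Set
$$
\epsilon_j:=\frac{\lambda_j^{-\eta}}{\log\lambda_j},\qquad\rho:=1+\sum_{j\ge1}\widetilde\chi_j\,\big(R_{\epsilon_j}(\lambda_jx_2)-1\big).
$$
The $j$th term has $C^{0,\eta}$ norm at most $C_j/\log\lambda_j$, which is below $2^{-j-1}$ for large $\lambda_j$. Hence $\rho\in C^{0,\eta}$ and $\rho\ge1/2$. After increasing $\lambda_j$ further, Lemma 4.2 provides $\mathbf w_j\neq\mathbf 0$ with
$$
\|B\mathbf w_j\|_\Gamma\ge\frac{\lambda_j^{(1-\eta)/2}}{\log\lambda_j}\,N_{2\lambda_j}(\mathbf w_j).
$$
So (3.4) fails for $s<(1-\eta)/2$. ∎

## 5 The semidiscrete model

Define $\Psi_h$, $p_{y,h}$, $B_h$ and $b_h$ as in Section 3.1, with $\mathbf V_h$ and $W_h$ in place of $\mathbf V$ and $H^1(\Omega)$. The bound on $B_h$ and the norm equivalence for $b_h$ are uniform in $h$. Proposition 3.1 therefore holds for $S_h$ with uniform constants, by the same proof.

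*Proof of Theorem 2.3(a).* For $\theta>0$, Lemma 3.2 bounds $p_y$ in $B^{1+\vartheta}_{2,\infty}(\Omega)=(H^1(\Omega),H^2(\Omega))_{\vartheta,\infty}$; see [10] for these spaces on Lipschitz domains. Céa's lemma and interpolation give
$$
\|\nabla(p_y-p_{y,h})\|_\Omega\lesssim h^\vartheta\|y\|_\Gamma ,
$$
and this is trivially true for $\theta=0$. By (3.1), its discrete version and Proposition 3.3,
$$
\|B_h\mathbf w\|_\Gamma\lesssim(\lambda^{-\vartheta}+h^\vartheta)\|\mathbf w\|_{(\lambda)}\qquad\forall\mathbf w\in\mathbf V_h.
$$
All discrete frequencies are $O(1/h)$ by the inverse inequality. So if $\mathbf w$ is a combination of discrete eigenfunctions with frequencies in $[\lambda-1,\lambda+1]$, then $\|B_h\mathbf w\|_\Gamma\lesssim\lambda^{1-\vartheta}\|\mathbf w\|_\rho$. By duality this is (3.3) with $s=1-\vartheta$. ∎

For the lower bound we need a localized deformation that produces a boundary voltage.

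**Lemma 5.1.** *For a nondegenerate homogeneous material there are real $\mathbf w,\psi\in C_c^\infty(\mathbb R^3)$, supported in the unit ball, with $\nabla\cdot\mathbf d(\mathbf w,\psi)=0$. On the plane $x_2=0$ they satisfy $\mathbf w=\mathbf 0$, $d_2=0$, $\int\psi=0$ and $\psi\not\equiv0$.*

*Proof.* Choose a vector $\mathbf a$ such that $P(\xi):=\mathbf a\cdot(\mathcal E\xi)\xi$ is not a multiple of $P_\kappa(\xi):=\boldsymbol\kappa\xi\cdot\xi$. Use coordinates $x=x'+t\,\boldsymbol\kappa\mathbf e_2$, with $x'$ in the plane. Then
$$
P_\kappa(\partial)=\kappa_{22}^{-1}(\partial_t^2+\Delta'),\qquad P(\partial)=c\,P_\kappa(\partial)+A_0+A_1\partial_t,\qquad c:=P(\mathbf e_2)/\kappa_{22}.
$$
Here $\Delta'$ is a positive definite quadratic form in the tangential derivatives. The operators $A_0,A_1$ are real, tangential and homogeneous, of orders two and one, and they are not both zero.

Take $0\ne F_0\in C_c^\infty(\mathbb R^2)$. Let $F\in C_c^\infty(\mathbb R^3)$ be even in $t$ and equal to $F_0-\frac12t^2\Delta'F_0$ near $t=0$. Put
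$$
\phi:=(A_0-A_1\partial_t)F,\qquad v:=P_\kappa(\partial)\phi,\qquad\mathbf w:=v\,\mathbf a,
$$
$$
\psi:=P(\partial)\phi=c\,v+(A_0^2-A_1^2\partial_t^2)F .
$$
Then $\nabla\cdot\mathbf d=P(\partial)v-P_\kappa(\partial)\psi=0$. Since $P_\kappa(\partial)F=O(t^2)$, we have $v=0$ on the plane. There $d_2=c\,\partial_tv-\partial_t\psi$, which vanishes because $F$ is even.

Finally, $\psi=(A_0^2+A_1^2\Delta')F_0$ on the plane. The Fourier symbol of this operator is a sum of two nonnegative homogeneous quartics, not both zero. So this trace is nonzero and has zero integral. A dilation puts the supports in the unit ball. ∎

*Proof of Theorem 2.3(b).* The idea is that a bounded number of smaller elements at the boundary creates a bounded number of very high modes, and one of them must produce a large voltage.

*The meshes.* Put the origin in the interior of a face, with $\Omega$ locally equal to $\{x_2>0\}$. Start from any quasi-uniform family with mesh size $h$. Cut each tetrahedron that meets $\{|x|\le h\}$ into $m^3$ pieces by edgewise subdivision [16]. Restore conformity by coning from barycenters in the neighboring faces and tetrahedra that contain a subdivided edge.

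Only a bounded number of tetrahedra is modified, each in one of finitely many affine patterns for fixed $m$. The new family is therefore quasi-uniform. The elements meeting $\{|x|<h\}$ have diameter $O(h/m)$ and are shape regular uniformly in $m$. Until we fix $m$, hidden constants do not depend on it.

On the subspace of $\mathbf V_h$ that vanishes on all modified tetrahedra, the inverse inequality of the original mesh gives $b_h(\mathbf v,\mathbf v)\le C_0^2h^{-2}\|\mathbf v\|_\rho^2$, with $C_0$ independent of $m$. This subspace has codimension at most some $n_0(m)$. By the min-max principle, at most $n_0(m)$ discrete frequencies exceed $C_0/h$.

*A localized field.* Let $\ell:=h/\sqrt m$ and $(\mathbf w_\ell,\psi_\ell):=\ell^{-1/2}(\mathbf w,\psi)(\cdot/\ell)$, using the pair of Lemma 5.1. For small $h$ we have $\Psi\mathbf w_\ell=\psi_\ell$. The function $y:=\ell^{-1}\gamma\psi_\ell$ belongs to $L_0^2(\Gamma)$. Scaling, with the trace and Poincaré inequalities on a half ball, gives
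$$
\langle y,\gamma\psi_\ell\rangle_\Gamma=c_1>0,\qquad\|y\|_\Gamma^2=c_1/\ell,\qquad|\langle y,\gamma\varphi\rangle_\Gamma|\lesssim\|\nabla\varphi\|_\Omega\quad\forall\varphi\in H^1(\Omega),
$$
where $c_1$ is independent of $\ell$.

The Lagrange interpolant $\mathbf w_h$ of $\mathbf w_\ell$ vanishes on $\Gamma$ and satisfies $\|\mathbf w_h\|_\Omega\lesssim\ell$. The $H^1$ interpolation errors of $\mathbf w_\ell$ and $\psi_\ell$ are $O(h/(m\ell))=O(m^{-1/2})$. By stability of $\Psi_h$ and Céa's lemma,
$$
\|\nabla(\Psi_h\mathbf w_h-\psi_\ell)\|_\Omega\lesssim m^{-1/2}.
$$

*A high mode.* Split $\mathbf w_h=\mathbf w^-+\mathbf w^+$ into discrete frequencies up to $C_0/h$ and above it. Then $\|\mathbf w^-\|_{1,\Omega}\lesssim\ell/h=m^{-1/2}$, so
$$
\langle y,B_h\mathbf w^+\rangle_\Gamma\ge c_1-Cm^{-1/2}\ge c_1/2
$$
once $m$ is large. Fix such an $m$. The field $\mathbf w^+$ has $L^2$ norm $O(h)$ and involves at most $n_0(m)$ normalized eigenfunctions. One of them, $\boldsymbol\phi$, must satisfy $|\langle y,B_h\boldsymbol\phi\rangle_\Gamma|\gtrsim h^{-1}$, and hence $\|B_h\boldsymbol\phi\|_\Gamma\gtrsim h^{-1/2}$. Its frequency is comparable to $1/h$. So (3.3) cannot hold uniformly for any $s<1/2$. ∎

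## 6 Conclusion

The full time derivative used in [1] is necessary for the class of materials considered there. For Hölder materials on polyhedra, three mechanisms determine the critical order: interior gratings give $1-\theta$, surface waves on a free face give $1/2$, and trapping at a clamped face gives $(1-\eta)/2$. A clamped homogeneous solid needs only an arbitrarily small fraction of a derivative, but its finite element model may need one half.

We have not decided whether the estimate in Theorem 2.1(b) holds at the critical order when that order is below $1/2$. In particular, we leave open whether $(P_0)$ holds for every clamped solid with Lipschitz coefficients.

## References

1. H. Antil, T. S. Brown, F.-J. Sayas, *A problem in control of elastodynamics with piezoelectric effects*, arXiv:1802.06099.
2. M. Akamatsu, G. Nakamura, *Well-posedness of initial-boundary value problems for piezoelectric equations*, Appl. Anal. 81 (2002).
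3. T. S. Brown, T. Sánchez-Vizuet, F.-J. Sayas, *Evolution of a semidiscrete system modeling the scattering of acoustic waves by a piezoelectric solid*, arXiv:1612.04063.
4. B. Jurgelucks, T. Lahmer, V. Schulze, *Existence, uniqueness and regularity of piezoelectric partial differential equations*, arXiv:1907.04555.
5. I. Lasiecka, B. Miara, *Exact controllability of a 3D piezoelectric body*, C. R. Acad. Sci. Paris, Ser. I 347 (2009).
6. I. Lasiecka, J.-L. Lions, R. Triggiani, *Nonhomogeneous boundary value problems for second order hyperbolic operators*, J. Math. Pures Appl. 65 (1986).
7. I. Lasiecka, R. Triggiani, *Sharp regularity theory for second order hyperbolic equations of Neumann type, I*, Ann. Mat. Pura Appl. 157 (1990).
8. D. Tataru, *On the regularity of boundary traces for the wave equation*, Ann. Scuola Norm. Sup. Pisa 26 (1998).
9. S. Ervedoza, *Spectral conditions for admissibility and observability of wave systems: applications to finite element schemes*, Numer. Math. 113 (2009).
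10. G. Savaré, *Regularity results for elliptic equations in Lipschitz domains*, J. Funct. Anal. 152 (1998).
11. C. Castro, E. Zuazua, *Concentration and lack of observability of waves in highly heterogeneous media*, Arch. Ration. Mech. Anal. 164 (2002).
12. F. Fanelli, E. Zuazua, *Weak observability estimates for 1-D wave equations with rough coefficients*, arXiv:1305.0530.
13. J. Lothe, D. M. Barnett, *Integral formalism for surface waves in piezoelectric crystals. Existence considerations*, J. Appl. Phys. 47 (1976).
14. Y.-Q. Lu et al., *Optical properties of an ionic-type phononic crystal*, Science 284 (1999).
15. C. E. Kenig, Z. Shen, *Layer potential methods for elliptic homogenization problems*, Comm. Pure Appl. Math. 64 (2011); arXiv:0910.4169.
16. H. Edelsbrunner, D. R. Grayson, *Edgewise subdivision of a simplex*, Discrete Comput. Geom. 24 (2000).

## Appendix A. Proof of Proposition 3.4

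Glue the inward vertical directions of the boundary charts with a partition of unity. This gives a field $\mathbf X\in C_c^\infty(\mathbb R^3)^3$ that points uniformly into $\Omega$. In local coordinates that straighten $\mathbf X$, the domain is a Lipschitz epigraph. For small $t>0$, the flow $\Theta_t$ of $\mathbf X$ therefore satisfies
$$
\Theta_t(\overline\Omega)\subset\Omega\setminus\Omega_{ct},\qquad\int_0^t\|v\circ\Theta_\tau\|_\Gamma^2\,\mathrm d\tau\lesssim\|v\|_{\Omega_{Ct}}^2 . \tag{A.1}
$$

It is enough to treat large $\lambda$ and real $\mathbf w$ with $N_\lambda(\mathbf w)=1$. Fix $\epsilon\in(0,1/2)$, on which constants may depend, and set
$$
K:=\lambda^\epsilon,\qquad\delta:=K/\lambda,\qquad\zeta:=\min\{\theta,\eta\},\qquad L:=\lambda\delta^\zeta .
$$
Note that $1\le\delta^{\zeta-1}\le L\le\lambda$. We will show that
$$
\|B\mathbf w\|_\Gamma\lesssim KL^{1/2}+\lambda\delta^\theta . \tag{A.2}
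$$
The right-hand side is at most $\lambda^{2\epsilon}(\lambda^{(1-\zeta)/2}+\lambda^{1-\theta})$. Since $\epsilon$ is arbitrary, (A.2) proves the proposition.

### A.1 Smoothing the material

Extend the coefficients to $\mathbb R^3$, preserving their regularity, symmetry and positivity, and mollify them at scale $\delta$. Primes mark the objects defined with the new coefficients.

The tensors $\mathcal E,\boldsymbol\kappa$ change by $O(\delta^\theta)$, and the derivatives of order $m\ge1$ of $\mathcal E',\boldsymbol\kappa'$ are $O(\delta^{\theta-m})$. The same holds for $\rho,\mathcal C$ with $\eta$ in place of $\theta$. In particular, all the new coefficients have Lipschitz constant $O(L)$. On $\mathbf V$ we have $\|\Psi-\Psi'\|\lesssim\delta^\theta$ and $\|b-b'\|\lesssim\delta^\zeta$. With (3.2), this gives
$$
|b'(\mathbf w,\mathbf v)-\lambda^2(\rho'\mathbf w,\mathbf v)_\Omega|\lesssim L\|\mathbf v\|_{(\lambda)}\qquad\forall\mathbf v\in\mathbf V.
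$$

To obtain a residual in $L^2$, define $\mathbf u\in\mathbf V$ by
$$
b'(\mathbf u,\mathbf v)+\lambda^2(\rho'\mathbf u,\mathbf v)_\Omega=2\lambda^2(\rho'\mathbf w,\mathbf v)_\Omega\qquad\forall\mathbf v\in\mathbf V.
$$
Coercivity gives $\|\mathbf u-\mathbf w\|_{(\lambda)}\lesssim L$. With $\mathbf f:=2\lambda^2\rho'(\mathbf w-\mathbf u)$, we thus have
$$
b'(\mathbf u,\mathbf v)=(\lambda^2\rho'\mathbf u+\mathbf f,\mathbf v)_\Omega,\qquad\|\mathbf u\|_{(\lambda)}\lesssim\lambda,\qquad\|\mathbf f\|_\Omega\lesssim\lambda L . \tag{A.3}
$$
Let $\psi:=\Psi'\mathbf u$. By Proposition 3.3,
$$
\|B\mathbf w-\gamma\psi\|_\Gamma\le\|B(\mathbf w-\mathbf u)\|_\Gamma+\|(B-B')\mathbf u\|_\Gamma\lesssim\lambda^{-1/2}L+\lambda\delta^\theta\le L^{1/2}+\lambda\delta^\theta .
$$
It remains to prove (A.2) for $\gamma\psi$. From here on we drop the primes and write $\sigma:=\sigma(\mathbf u,\psi)$ and $\mathbf d:=\mathbf d(\mathbf u,\psi)$.

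### A.2 The traction and the tangential electric field

We claim that, for every $\mathbf v\in C^1(\overline\Omega)^3$,
$$
|(\sigma,\boldsymbol\varepsilon(\mathbf v))_\Omega-(\lambda^2\rho\mathbf u+\mathbf f,\mathbf v)_\Omega|+|(\nabla\psi,\operatorname{curl}\mathbf v)_\Omega|\lesssim\lambda L^{1/2}\|\mathbf v\|_\Gamma . \tag{A.4}
$$
The proof uses $U:=(\mathbf u,\mathbf d)$ as the unknown. In these variables the energy is positive, and both boundary conditions allow extension by zero. Let $Q(\cdot,\cdot)$ be the symmetric bilinear form associated with
$$
Q(U):=(\mathcal C\boldsymbol\varepsilon(\mathbf u),\boldsymbol\varepsilon(\mathbf u))_\Omega+\|\boldsymbol\kappa^{-1/2}(\mathcal E^\top\boldsymbol\varepsilon(\mathbf u)-\mathbf d)\|_\Omega^2 .
$$
Extend $U$ by zero and push it into the domain by defining $U_t=(\mathbf u_t,\mathbf d_t)$ through
$$
\mathbf u_t\circ\Theta_t=\mathbf u,\qquad\mathbf d_t\circ\Theta_t=(\det\nabla\Theta_t)^{-1}\,\nabla\Theta_t\,\mathbf d .
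$$
Then $\mathbf u_t\in\mathbf V$. The field $\mathbf d_t$, like $\mathbf d$, is orthogonal to $\nabla H^1(\Omega)$. Consequently $Q(U,U_t-U)=b(\mathbf u,\mathbf u_t-\mathbf u)$, and (A.3) gives
$$
Q(U_t-U)=Q(U_t)-Q(U)-\lambda^2\big(\|\mathbf u_t\|_\rho^2-\|\mathbf u\|_\rho^2\big)+\lambda^2\|\mathbf u_t-\mathbf u\|_\rho^2-2(\mathbf f,\mathbf u_t-\mathbf u)_\Omega .
$$
A change of variables shows that $Q(U_t)-Q(U)=O(tL\lambda^2)$ and $\|\mathbf u_t\|_\rho^2-\|\mathbf u\|_\rho^2=O(tL)$. Also $\|\mathbf u_t-\mathbf u\|_\Omega\lesssim t\lambda$. The integrand of $Q$ is nonnegative, and $U_t=0$ on $\Omega_{ct}$ by (A.1). Therefore
$$
\|\sigma\|_{\Omega_{ct}}^2+\|\nabla\psi\|_{\Omega_{ct}}^2\lesssim Q(U_t-U)\lesssim tL\lambda^2+t^2\lambda^4 . \tag{A.5}
$$

Both functionals in (A.4) vanish on $H^1_0(\Omega)^3$. We may thus replace $\mathbf v$ by $(1-\operatorname{dist}(\cdot,\Gamma)/t)_+\mathbf v$. As $t\to0$, the terms in which the cutoff is not differentiated tend to zero. The others are bounded by
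$$
Ct^{-1}\big(\|\sigma\|_{\Omega_t}+\|\nabla\psi\|_{\Omega_t}\big)\|\mathbf v\|_{\Omega_t}.
$$
Since $\limsup_{t\to0}t^{-1/2}\|\mathbf v\|_{\Omega_t}\lesssim\|\mathbf v\|_\Gamma$, (A.5) proves (A.4).

### A.3 The slowly varying part of the displacement

Call a field $\mathbf F$ on $\mathbb R^3$ *$\delta$-smooth* if $\|\nabla^m\mathbf F\|_{\mathbb R^3}\le C_m\delta^{-m}$ for all $m\ge0$, with $C_m$ independent of $\lambda$ and of the data. We claim that every such field satisfies
$$
\delta^{-1/2}|(\mathbf u,\mathbf F)_\Omega|\lesssim L^{1/2}+K^{-2}\|\gamma\psi\|_\Gamma . \tag{A.6}
$$

Let $\mathbf v:=\mathbf F/\rho$, and let $\varphi$ solve $\nabla\cdot\mathbf d(\mathbf v,\varphi)=0$ in $\mathbb R^3$ with $\nabla\varphi\in L^2$. Differentiating this equation and using the energy estimate shows inductively that $\delta\nabla\varphi$ is $\delta$-smooth. Hence so are $\delta\,\mathbf d(\mathbf v,\varphi)$ and
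$$
\mathbf F_1:=-\delta^2\operatorname{div}\sigma(\mathbf v,\varphi).
$$
The trace inequality $\|v\|_\Gamma^2\lesssim\|v\|_\Omega\|v\|_{1,\Omega}$ gives $\|\mathbf v\|_\Gamma\lesssim\delta^{-1/2}$ and $\|\mathbf d(\mathbf v,\varphi)\|_\Gamma\lesssim\delta^{-3/2}$.

Using $(\mathbf d,\nabla\varphi)_\Omega=0$ and $\gamma\mathbf u=\mathbf 0$, we find
$$
\begin{aligned}
(\sigma,\boldsymbol\varepsilon(\mathbf v))_\Omega&=(\boldsymbol\varepsilon(\mathbf u),\sigma(\mathbf v,\varphi))_\Omega+(\nabla\psi,\mathbf d(\mathbf v,\varphi))_\Omega\\
&=\delta^{-2}(\mathbf u,\mathbf F_1)_\Omega+\langle\mathbf d(\mathbf v,\varphi)\cdot\boldsymbol\nu,\gamma\psi\rangle_\Gamma .
\end{aligned}
$$
Insert this into (A.4) and divide by $\lambda^2$. Since $L\le\lambda$ and $\lambda\delta=K\ge1$,
$$
\begin{aligned}
|(\mathbf u,\mathbf F)_\Omega|&\le K^{-2}|(\mathbf u,\mathbf F_1)_\Omega|+C\big(\lambda^{-2}\delta^{-3/2}\|\gamma\psi\|_\Gamma+\lambda^{-1}L+\lambda^{-1}\delta^{-1/2}L^{1/2}\big)\\
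&\le K^{-2}|(\mathbf u,\mathbf F_1)_\Omega|+C\delta^{1/2}\big(K^{-2}\|\gamma\psi\|_\Gamma+L^{1/2}\big).
\end{aligned}
$$
Apply this inequality $n$ times, for a fixed integer $n\ge1/(4\epsilon)$. The remainder is $O(K^{-2n})=O(\delta^{1/2})$, and (A.6) follows.

### A.4 The boundary voltage

Let $y\in L^2_0(\Gamma)$ with $\|y\|_\Gamma=1$, and let $p$ be its Neumann potential for the smoothed material. Its gradient differs from the one for the original material by $O_{L^2}(\delta^\theta)$, and $\theta>1/2$. So $\nabla p$ satisfies both bounds of Lemma 3.2 for $r\approx\delta$, with right-hand side $\delta^{1/2}$.

The field $\mathbf J:=\boldsymbol\kappa\nabla p$ is smooth and divergence free in $\Omega$, and $\langle y,\gamma\psi\rangle_\Gamma=(\mathbf J,\nabla\psi)_\Omega$. Consider its pullbacks
$$
\mathbf J_t:=(\det\nabla\Theta_t)\,(\nabla\Theta_t)^{-1}\,\mathbf J\circ\Theta_t .
$$
They are smooth on $\overline\Omega$ for $t>0$, and they tend to $\mathbf J$ in $L^2(\Omega)$ as $t\to0$. Since they are divergence free, Cartan's formula gives $\partial_t\mathbf J_t=\operatorname{curl}(\mathbf J_t\times\mathbf X)$. By (A.4) and (A.1),
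$$
|(\mathbf J_\delta-\mathbf J,\nabla\psi)_\Omega|\lesssim\lambda L^{1/2}\int_0^\delta\|\mathbf J_t\|_\Gamma\,\mathrm dt\lesssim\lambda L^{1/2}\delta^{1/2}\|\mathbf J\|_{\Omega_{C\delta}}\lesssim KL^{1/2}.
$$
Moreover $\mathbf J_\delta=\boldsymbol\kappa\nabla(p\circ\Theta_\delta)+O_{L^2}(\delta^\theta)$ and $\|\nabla\psi\|_\Omega\lesssim\lambda$. The equation for $\psi$ now yields
$$
\langle y,\gamma\psi\rangle_\Gamma=(\mathcal E\nabla(p\circ\Theta_\delta),\boldsymbol\varepsilon(\mathbf u))_\Omega+O(KL^{1/2}+\lambda\delta^\theta). \tag{A.7}
$$

We bound the first term on the right with (A.6). Let $\chi$ be a smooth cutoff supported in $\Omega\setminus\Omega_{c\delta/2}$, equal to one on $\Omega\setminus\Omega_{c\delta}$, with $|\nabla^m\chi|\lesssim\delta^{-m}$. The field $\mathbf g:=\chi\nabla p$ satisfies
$$
\|\mathbf g\|_{\mathbb R^3}\lesssim1,\qquad\|\nabla^m\mathbf g\|_{\mathbb R^3}\lesssim\delta^{1/2-m}\quad(m\ge1). \tag{A.8}
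$$
To see this, cover $\operatorname{supp}\chi$ by balls $D$ of radius $c\delta/8$, centered in it, whose doubles have bounded overlap. Let $\overline{\mathbf q}$ be the mean of $\nabla p$ on $2D$. The function $p-\overline{\mathbf q}\cdot x$ solves an elliptic equation with right-hand side $-\nabla\cdot(\boldsymbol\kappa\overline{\mathbf q})$, so interior estimates give
$$
\delta^m\|\nabla^{m+1}p\|_D\lesssim\|\nabla p-\overline{\mathbf q}\|_{2D}+\delta^\theta\|\nabla p\|_{2D}\qquad(m\ge1).
$$
By the translation bound of Lemma 3.2, the squares of the right-hand sides add up to $O(\delta)$. The terms of $\nabla^m\mathbf g$ in which all derivatives fall on $\chi$ are controlled by $\|\nabla p\|_{\Omega_{c\delta}}\lesssim\delta^{1/2}$. This proves (A.8).

By (A.8) and the bounds $|\nabla^m\mathcal E|\lesssim\delta^{\theta-m}$ for $m\geq 1$, the field
$$
\mathbf F:=\delta^{1/2}\operatorname{div}\big(\mathcal E\,(\nabla\Theta_\delta)^\top\,\mathbf g\circ\Theta_\delta\big)
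$$
is $\delta$-smooth. By (A.1), $(\nabla\Theta_\delta)^\top\mathbf g\circ\Theta_\delta=\nabla(p\circ\Theta_\delta)$ on $\Omega$. The first term on the right of (A.7) therefore equals $-\delta^{-1/2}(\mathbf F,\mathbf u)_\Omega$. Using (A.6) and taking the supremum over $y$, we obtain
$$
\|\gamma\psi\|_\Gamma\lesssim KL^{1/2}+\lambda\delta^\theta+K^{-2}\|\gamma\psi\|_\Gamma .
$$
For large $\lambda$ the last term is absorbed by the left-hand side. This proves (A.2), and with it Proposition 3.4. ∎
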